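# Sharp Rate Exponents for Random Smoothing Kernel Regression on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel gradient descent with random smoothing adapts to the dimension $d$ of a data manifold in $\mathbb R^D$ when the injected noise shrinks at a prescribed speed. We determine how far the noise level can be raised. We obtain the exact worst-case exponent of the convergence rate as a function of the scale and the degree of the noise. The exponent depends on the Gevrey regularity of the manifold, even though the target function has only $s$ derivatives. With Gaussian noise of constant scale, the best squared error on manifolds of Gevrey class $\gamma$ is $n^{-2s/(2s+\min\{\gamma d,D\})+o(1)}$. In particular, there is an infinitely differentiable closed curve on which the method suffers the full curse of dimensionality, for every stopping time and weight decay. On smooth manifolds, no polynomial enlargement of the known Gaussian scale preserves the optimal exponent. Polynomial noise of logarithmic degree, by contrast, preserves it up to constant scale.

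## 1 Introduction

Random smoothing replaces a predictor by its average over noisy copies of the input. It acts as a regularizer, and it also yields robustness certificates whose radius scales with the noise level (Cohen et al., 2019). One would therefore like to know how much noise can be injected without loss of accuracy.

Ding et al. (2024) studied random smoothing in nonparametric regression, using kernel gradient descent with early stopping or weight decay. For data of intrinsic dimension $d$ in $\mathbb R^D$ and a target of smoothness $s$, they report the squared error $n^{-2s/(2s+d)}$, up to logarithms. They treat Gaussian noise and polynomial (generalized Laplace) noise of degree proportional to $\log n$. When $d<D$, both of their theorems let the noise level vanish like $n^{-1/(2s+d)+o(1)}$. For polynomial noise with $d=D$, and in their tensor setting, a constant level is allowed.

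In this paper, we determine whether the small scale is necessary on manifolds. The answer involves the Gevrey classes $G^\gamma$, which run from analytic manifolds ($\gamma=1$) to all $C^\infty$ manifolds ($\gamma=\infty$). Our findings are as follows.

- For Gaussian smoothing:
  - At constant scale, the best worst-case rate is $n^{-2s/(2s+\min\{\gamma d,D\})+o(1)}$.
  - For $\gamma>1$, the largest scale that preserves the exponent $2s/(2s+d)$ is $n^{-(1-\frac1{2\gamma})/(2s+d)+o(1)}$.
- For polynomial smoothing, a degree that tends to infinity and is at most $n^{1/(\gamma(2s+d))+o(1)}$ preserves that exponent at constant scale. For $\gamma>1$, no larger power of $n$ does.

These are special cases of one formula, with matching upper and lower bounds. They have three consequences.

First, the scale used by Ding et al. for Gaussian smoothing cannot be enlarged by any power of $n$, even on smooth closed curves. The lower bound uses one fixed manifold with its uniform distribution and one fixed target. It allows any number of iterations.

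Second, their scale for polynomial smoothing can be enlarged all the way to a constant. Their bounds slightly favor Gaussian noise, through the logarithmic factors. At larger scales polynomial noise wins by a power of $n$.

Finally, the results also cover Gaussian kernels of fixed bandwidth. These adapt to the dimension of every analytic manifold, but they fail on some manifold in each Gevrey class beyond the analytic one.

Section 2 discusses earlier work, Section 3 describes the estimator, and Section 4 states the results. Section 5 concludes, and the proofs are in the appendices.

## 2 Related Works

Gaussian kernels with shrinking bandwidth are known to adapt to low intrinsic dimension (Ye and Zhou, 2008; Yang and Dunson, 2016; Hamm and Steinwart, 2021; Tang et al., 2024). Like Ding et al. (2024), these works prove upper bounds at a well-chosen scale. On full-dimensional domains, Lin and Reimherr (2025) showed that spectral algorithms with a Gaussian kernel are minimax optimal even at a fixed bandwidth. Known lower bounds for particular kernel algorithms include the saturation of ridge regression (Li et al., 2023), which comes from the regularization scheme. The loss found here comes from the geometry of the data.

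For Gaussian kernels, Avron et al. (2017) and Belkin (2018) bound the spectrum in terms of the ambient dimension. Altschuler et al. (2019) bound the effective dimension in terms of the dimension of a manifold, under a condition on all derivatives of the charts that implies analyticity. Our example shows that $C^\infty$ regularity cannot replace a condition of this kind.

The geometric ideas have their origin in pluripotential theory. Diederich and Fornæss (1982) constructed a smooth curve in $\mathbb C^2$ that is not pluripolar, and our use of successive oscillations is in the spirit of their example. Coman et al. (2005) proved that graphs of functions on the circle of Gevrey class below 2 are pluripolar. Eroshkin (2008) obtained $\gamma d$ as an upper bound on an entropy exponent of holomorphic functions restricted to a $G^\gamma$ manifold, so that exponent is not new in complex analysis. What we add is a matching construction at every scale, detectable from a random sample, and the resulting exact statistical exponents.

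Two of our tools are also versions of known ones. Lemma B.2 constructs superoscillations (Berry, 1994), and Lemma E.1 is an inequality of Logvinenko–Sereda type (see Kovrijkine, 2001).

## 3 Random Smoothing Kernel Regression

### 3.1 Problem Setting

We observe
$$y_j=f^*(x_j)+\epsilon_j,\qquad j=1,\dots,n.$$
The $x_j$ are independent draws from the uniform distribution $P_X$ on a compact $d$-dimensional submanifold $\Omega\subset\mathbb R^D$ without boundary, where $1\le d<D$. The errors $\epsilon_j$ are independent $N(0,1)$ variables, independent of the design. Accuracy is measured by
$$\mathcal E(f)=\int\min\{(f-f^*)^2,1\}\,dP_X .$$
A lower bound on $\mathcal E(f)$ is also a lower bound on $\|f-f^*\|^2_{L_2(P_X)}$. An upper bound on $\mathcal E(f)$ bounds, up to a constant, the squared $L_2(P_X)$ error of $f$ clipped at any fixed level above $\|f^*\|_\infty$.

We normalize Fourier transforms by $g(x)=\int e^{i\omega^Tx}\hat g(\omega)d\omega$ and write $\|g\|_n^2=n^{-1}\sum_jg(x_j)^2$, with the same notation for vectors. The constants $c,C$ may change between occurrences and never depend on $n$.

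### 3.2 Gradient Descent with Early Stopping and Weight Decay

Given a stationary kernel $K$ and independent noise vectors $\varepsilon_1,\dots,\varepsilon_N$, Ding et al. (2024) use the kernel
$$K_S(x)=N^{-2}\sum_{i,j}K(x+\varepsilon_i-\varepsilon_j).$$
Their theorems concern all sufficiently large $N$. We accordingly work with the limit
$$\tilde K_S(x)=\mathbb E K(x+\varepsilon_1-\varepsilon_2)=\int e^{i\omega^Tx}\mu(\omega)d\omega,\qquad \mu=\hat K|\varphi|^2,$$
where $\varphi$ is the characteristic function of the noise. Its reproducing kernel Hilbert space $\mathcal H$ on $\mathbb R^D$ has norm $\|g\|_{\mathcal H}^2=\int|\hat g|^2/\mu$.

Let $\mathbf K=(\tilde K_S(x_i-x_j))_{i,j}$. With step size $\beta>0$ and weight decay $\alpha\ge0$, their iteration is
$$\mathbf w_0=0,\qquad \mathbf w_{t+1}=(1-\alpha)\mathbf w_t-\beta(\mathbf K\mathbf w_t-\mathbf y),\qquad f_t=\sum_j w_{t,j}\tilde K_S(\cdot-x_j).$$
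A *tuning* is a deterministic sequence $(\alpha,\beta,t)$, indexed by $n$, with $t\ge1$ and $\alpha+n\beta\tilde K_S(0)\le1$. Its regularization level is
$$\lambda=\frac{\max\{\alpha,1/t\}}{n\beta}.$$

**Remark 3.1.** For fixed $n$ and tuning, $f_t(x)$ is a polynomial in the responses and in finitely many kernel values. Also, $\sup_x\mathbb E|K_S(x)-\tilde K_S(x)|^2=O(1/N)$. Hence the values of $\mathcal E(f_t)$ for the two kernels differ by a quantity that tends to zero in mean as $N\to\infty$, uniformly over bounded targets. Our theorems therefore hold for $K_S$ whenever $N\ge N_0(n,\alpha,\beta,t)$.

## 4 Main Results

We list the assumptions in Section 4.1, give the general bounds in Section 4.2, and specialize them to the two kinds of noise in Section 4.3.

### 4.1 Assumptions

**Assumption 4.1 (Kernel).** For some $m_0>D/2$, $\hat K(\omega)\asymp(1+\|\omega\|^2)^{-m_0}$.

**Assumption 4.2 (Target).** For some $s>0$, $f^*$ lies in $\mathcal F$. Here $\mathcal F$ is the unit ball either of the Hölder space $C^s(\mathbb R^D)$, or of the Sobolev space $\mathcal W^{m_f}(\mathbb R^D)$ with $m_f=s+(D-d)/2>D/2$.

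**Assumption 4.3 (Smoothing noise).** The noise has scale $\sigma_n$ and degree $m_\varepsilon$, in the sense that
$$\varphi(\omega)=\Big(1+\frac{\sigma_n^2\|\omega\|^2}{2m_\varepsilon}\Big)^{-m_\varepsilon}.$$
The value $m_\varepsilon=\infty$ denotes Gaussian noise. As $n\to\infty$,
$$\sigma_n=n^{-a+o(1)}\ \text{ with }\ 0\le a\le\frac1{2s+d},\qquad m_\varepsilon\to\infty,\qquad \frac{\log m_\varepsilon}{\log n}\to b\in[0,\infty].$$

**Assumption 4.4 (Manifold of class $G^\gamma$).** Let $\gamma\in[1,\infty]$. Near each of its points, after a permutation of coordinates, $\Omega$ is the graph of a $C^\infty$ map $F$ from a cube of $\mathbb R^d$ to $\mathbb R^{D-d}$. If $\gamma<\infty$, there is $L_0$ such that $\|\partial^\nu F\|_\infty\le L_0^{|\nu|+1}(|\nu|!)^\gamma$ for all $\nu$.

The noise in Assumption 4.3 has covariance $\sigma_n^2I$. For finite $m_\varepsilon$ it is the generalized Laplace noise of Ding et al., whose scale parameter equals our $\sigma_n/\sqrt{2m_\varepsilon}$. Their polynomial smoothing has $b=0$ and their Gaussian smoothing has $b=\infty$.

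**Remark 4.1.** Restriction to $\Omega$ costs a Sobolev function $(D-d)/2$ derivatives. The benchmark for both classes is therefore the rate $n^{-2s/(2s+d)}$ of Stone (1982). The arXiv version of Ding et al. states this rate with $m_f$ in place of $s$ under the Sobolev condition, which cannot hold uniformly over the ball when $d<D$. Our comparisons read their smoothness as $s$. The proofs below do not use their theorems.

### 4.2 Upper and Lower Bounds

For $w\ge a$, define
$$\kappa(w)=\min\{2(w-a),\,w,\,b\},\qquad \Delta(w)=dw+\min\Big\{d,\frac{D-d}{\gamma-1}\Big\}\big(\gamma\kappa(w)-w\big)_+ .$$
This means $\Delta(w)=dw$ for $\gamma=1$, and $\Delta(w)=dw+(D-d)\kappa(w)$ for $\gamma=\infty$. The function $\Delta$ is Lipschitz and nondecreasing, and $\Delta(a)=da$. Hence there is a unique $w_*\ge a$ with
$$2sw_*+\Delta(w_*)=1. \tag{1}$$

**Theorem 4.1 (Upper bound).** Let Assumptions 4.1–4.4 hold. For every $\delta_0>0$ there is a sequence $\lambda_n\to0$ such that every tuning with $\lambda\asymp\lambda_n$ satisfies
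$$\sup_{f^*\in\mathcal F}\mathbb E\,\mathcal E(f_t)=O\big(n^{-2sw_*+\delta_0}\big).$$
With $\beta\asymp1/n$, this covers both of the following:

1. early stopping, with $\alpha=0$ and $t\asymp1/\lambda_n$;
2. weight decay, with $\alpha\asymp\lambda_n$ and $t\ge1/\alpha$.

**Theorem 4.2 (Lower bound).** For every $1\le d<D$ and $\gamma\in(1,\infty]$, there is a manifold $\Omega_\gamma\subset\mathbb R^D$ of class $G^\gamma$, diffeomorphic to the $d$-sphere, with the following property. For every class $\mathcal F$ in Assumption 4.2 there is one $f^*\in\mathcal F$ such that
$$\mathbb P\big(\mathcal E(f_t)\ge n^{-2sw_*-\delta_0}\big)\to1$$
for every kernel and noise satisfying Assumptions 4.1 and 4.3, every tuning, and every $\delta_0>0$.

Thus $2sw_*$ is the exact worst-case exponent over manifolds of class $G^\gamma$. For $\gamma=1$ it equals the minimax exponent $2s/(2s+d)$.

To interpret (1), suppose that training has resolved frequencies up to $n^w$, so that the squared bias is $n^{-2sw}$. The estimator then behaves like a piecewise polynomial of degree $n^{\kappa}$ in all $D$ variables, on cells of side $n^{\kappa-w}$. It responds to features of the data as small as $\exp(-n^\kappa)$. A smooth manifold can carry ripples of this height, and they activate the monomials in the normal directions. The estimator then fits the errors with $n^{\Delta(w)}$ degrees of freedom instead of $n^{dw}$.

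### 4.3 Gaussian and Polynomial Smoothing

**Corollary 4.1 (Gaussian smoothing).** Let $m_\varepsilon=\infty$ and $d_\gamma=\min\{\gamma d,D\}$.

1. If $a\le\frac1{2(2s+d_\gamma)}$, and in particular at constant scale, the exact worst-case exponent is $\frac{2s}{2s+d_\gamma}$.
2. Over $C^\infty$ manifolds, the exact worst-case exponent is
$$2s\max\Big\{\frac1{2s+D},\ \frac{1+2a(D-d)}{2s+2D-d}\Big\}.$$

**Corollary 4.2 (Largest scale and degree).** For $\gamma\in(1,\infty]$, the exponent $\frac{2s}{2s+d}$ is attainable on every manifold of class $G^\gamma$ if and only if
$$a\ge\frac{1-1/(2\gamma)}{2s+d}\qquad\text{or}\qquad b\le\frac1{\gamma(2s+d)}.$$

Corollary 4.1 follows by solving (1), using that $\Delta(w)=d_\gamma w$ when $\kappa(w)=w$. Corollary 4.2 is the condition $\kappa(w)\le w/\gamma$ at $w=1/(2s+d)$. Table 1 shows the size of the effect.

| Noise of constant scale | Analytic | $G^2$ | $G^5$ | $G^{10}$ or $C^\infty$ |
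|---|---|---|---|---|
| Gaussian | 4/5 | 2/3 | 4/9 | 2/7 |
| Polynomial, $m_\varepsilon\asymp\log n$ | 4/5 | 4/5 | 4/5 | 4/5 |

*Table 1: Exact worst-case exponents for $s=2$ on closed curves in $\mathbb R^{10}$.*

**Remark 4.2.** The proofs use the kernel only through (5) below. Both theorems therefore hold, with $b=\infty$, for the Gaussian kernel $\exp(-\|x\|^2/(4\sigma_n^2))$. They use the algorithm only through (2), so they also hold for kernel ridge regression.

## 5 Conclusions and Discussion

We have found the exact polynomial cost of raising the smoothing scale on a manifold. Gaussian smoothing can trade the intrinsic dimension for the ambient one, and Gevrey regularity determines how much is lost. Polynomial smoothing of slowly growing degree loses nothing in the exponent.

The results have three limitations. First, they identify exponents only, and the upper bound is for the clipped estimator. At large Gaussian scales it also uses a number of iterations exponential in a power of $n$, so it is a statistical guarantee only.

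Second, the lower bound concerns deterministic tunings and many augmentations. It does not cover a small $N$.

Third, $\Omega_\gamma$ is built for the purpose. We do not know whether a typical manifold of class $G^\gamma$ behaves in the same way.

## A Analysis of the Gradient Update and the Smoothing Kernel

### A.1 The gradient update

Solving the recursion gives $\mathbf w_t=\psi(\mathbf K)\mathbf y$, where $\psi(\eta)=\beta\sum_{i<t}(1-\alpha-\beta\eta)^i$. For $0<\eta\le n\tilde K_S(0)$, summing the series gives $1-\eta\psi(\eta)\le\alpha/(\beta\eta)+e^{-\beta t\eta}$, and
$$0\le\psi(\eta)\le\min\Big\{\frac1\eta,\frac1{n\lambda}\Big\},\qquad 1-\eta\psi(\eta)\le\frac{2n\lambda}{\eta}. \tag{2}$$
Put $S\mathbf v=\sum_j[\psi(\mathbf K)\mathbf v]_j\tilde K_S(\cdot-x_j)$, so that $f_t=S\mathbf y$. For a function $g$, let $Sg$ denote $S$ applied to $(g(x_j))_j$.

Let $\Sigma$ be the positive operator on $\mathcal H$ with $\langle u,\Sigma u\rangle=\sum_ju(x_j)^2$. It has the same nonzero eigenvalues $\eta_1\ge\eta_2\ge\cdots$ as $\mathbf K$, and $Sg=\Sigma\psi(\Sigma)g$ for $g\in\mathcal H$. By (2),
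$$\|S\mathbf v\|_n\le\|\mathbf v\|_n,\qquad \lambda\|S\mathbf v\|_{\mathcal H}^2\le\|\mathbf v\|_n^2,\qquad \|Sg-g\|_n^2\le2\lambda\|g\|_{\mathcal H}^2. \tag{3}$$
If $e_j$ are the corresponding orthonormal eigenfunctions, the variance of $f_t(x)$ given the design is
$$V(x)=\sum_j\eta_j\psi(\eta_j)^2e_j(x)^2. \tag{4}$$

### A.2 The smoothing kernel

Write $|\varphi(\omega)|^2=e^{-\Psi(\|\omega\|)}$. The assumptions imply
$$n^{-C}(1+\|\omega\|)^{-C}e^{-\Psi(\|\omega\|)}\le\mu(\omega)\le n^Ce^{-\Psi(\|\omega\|)},\qquad\int\mu\le C. \tag{5}$$
The function $r\Psi'(r)=2\sigma_n^2r^2/(1+\sigma_n^2r^2/(2m_\varepsilon))$ is increasing. It lies between $\min\{\sigma_n^2r^2,2m_\varepsilon\}$ and twice this minimum.

From now on, $\delta>0$ is small and fixed, and $n$ is large. Constants in $O(\delta)$ do not depend on $\delta$. Put $\Delta_*=\Delta(w_*)$, $w=w_*+\delta$, $\kappa=\kappa(w)$ and $W=n^w$. Let $r$ solve $\max\{r,r\Psi'(r)\}=W$, and set
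$$q=r\Psi'(r),\qquad\Lambda=e^{-\Psi(r)}(r/W)^q,\qquad T=Wn^{2\delta},\qquad k=\lceil qn^\delta\rceil .$$
Checking the two cases $r=W$ and $q=W$ gives
$$q\asymp\min\{\sigma_n^2W^2,m_\varepsilon,W\}=n^{\kappa+o(1)},\qquad q\to\infty,\qquad 1\le r\le W .$$
In particular, $n^{-\delta q}$ is eventually smaller than any fixed power of $n$.

If $\sigma_n^2r^2\le2m_\varepsilon$, then $\Psi(r)\le q$. Otherwise $\Psi(r)\le q\log(1+\sigma_n^2r^2)$. Moreover, $\Psi(r')\ge\Psi(r)+q\log(r'/r)$ for $r'\ge r$. With (5), these facts give
$$\Lambda\ge n^{-Cq},\qquad\int_{\|\omega\|>T}\mu\le n^{C-2\delta q}\Lambda. \tag{6}$$

## B Proof of Theorem 4.1

We need three lemmas. The first two are proved in Appendix D.

**Lemma B.1.** There are a space $\mathcal L$ of bounded measurable functions on $\Omega$, of dimension $M'\le n^{\Delta_*+O(\delta)}$, and a bounded linear map $\Pi:\mathcal H\to\mathcal L$ such that
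$$\sup_\Omega|u-\Pi u|^2\le n^{-\delta q}\Lambda\|u\|_{\mathcal H}^2\qquad\text{for all }u\in\mathcal H .$$
On any line segment of length at most $k/(e^2T)$, the same accuracy is achieved by a polynomial of degree less than $k$.

**Lemma B.2.** There are $c_*,C_*>0$ and a linear map $g_0\mapsto g$ with the following property. If $g_0\in L_2(\mathbb R^D)$ is real and $\hat g_0$ is supported in $\{\|\omega\|\le c_*W\}$, then
$$\sup_\Omega|g-g_0|\le e^{-c_*W}\|g_0\|_{L_2},\qquad\|g\|_{\mathcal H}^2\le n^{C_*}\Lambda^{-1}\|g_0\|_{L_2}^2 .$$

**Lemma B.3** (Györfi et al., 2002, Theorems 9.4, 9.5 and 11.2, combined as in the proof of Theorem 11.3)**.** Let $\mathcal L$ be a linear space of functions of dimension $M'\ge1$, and let $\bar v$ be $v$ clipped to $[-1,1]$. For an absolute constant $C$ and $n\ge2$,
$$\mathbb E\sup_{v\in\mathcal L}\big(\|\bar v\|_{L_2(P_X)}-2\|\bar v\|_n\big)_+^2\le\frac{CM'\log n}{n}.$$

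We first record a consequence of Lemma B.1. The subspace $\ker\Pi$ has codimension at most $M'$. For $x\in\Omega$, the projection of $\tilde K_S(\cdot-x)$ onto it has squared norm at most $n^{-\delta q}\Lambda$. The Gram matrix of any $n'$ points of $\Omega$ is thus a matrix of rank at most $M'$ plus a positive semidefinite matrix of trace at most $n'n^{-\delta q}\Lambda$. By Weyl's inequality, its eigenvalues $\eta'_j$ satisfy
$$\sum_{j>M'}\eta_j'\le n'n^{-\delta q}\Lambda. \tag{7}$$

*Approximation.* Multiply $f^*$ by a fixed smooth cutoff equal to one near $\Omega$. Let $g_0$ be the longest Littlewood–Paley partial sum of the product with spectrum in $\{\|\omega\|\le c_*W\}$. Then $\|g_0\|_{L_2}\le C$.

The block at frequency $2^j$ has $L_2(P_X)$ norm at most $C2^{-js}$. In the Hölder case this holds even in the supremum norm. In the Sobolev case, write the block as $v=v*\phi_j$, where $\phi_j=2^{jD}\phi(2^j\cdot)$ and $\phi$ is a fixed Schwartz function. Balls of radius $h$ have $P_X$ mass at most $Ch^d$, so Cauchy–Schwarz gives
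$$\|v\|^2_{L_2(P_X)}\le C\|v\|_{L_2}^2\sup_y\int|\phi_j(x-y)|dP_X(x)\le C2^{-2jm_f+j(D-d)}=C2^{-2js}.$$
Summing the omitted blocks and applying Lemma B.2 yields $g\in\mathcal H$ with $\|f^*-g\|_{L_2(P_X)}\le CW^{-s}$. Take $\lambda_n=n^{-C_*-1}\Lambda$, so that $\lambda\|g\|_{\mathcal H}^2\le C/n$.

*Estimation.* Let $u=f_t-g=S(f^*-g)+(Sg-g)+S\boldsymbol\epsilon$. By (2) and (7),
$$\mathbb E\|S\boldsymbol\epsilon\|_n^2\le\frac1n\mathbb E\sum_j\min\Big\{1,\frac{\eta_j}{n\lambda}\Big\}\le\frac{M'+1}n .$$
Together with (3), this gives $\mathbb E\|u\|_n^2\le C(W^{-2s}+M'/n)$ and $\lambda\mathbb E\|u\|_{\mathcal H}^2\le C$. Lemma B.1 then gives $\mathbb E\sup_\Omega|u-\Pi u|^2\le1/n$.

Apply Lemma B.3 to $v=\Pi u$. Since $\min\{|\cdot|,1\}$ is subadditive,
$$\mathbb E\,\mathcal E(f_t)\le C\Big(W^{-2s}+\frac{M'\log n}n\Big)\le n^{-2sw_*+O(\delta)}$$
by (1). Taking $\delta$ small in terms of $\delta_0$ completes the proof. ∎

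## C Proof of Theorem 4.2

Write $x=(\xi,z)\in\mathbb R^d\times\mathbb R^{D-d}$. The geometry enters through the following lemma, proved in Appendix E.

**Lemma C.1.** For $\gamma\in(1,\infty]$ there is a manifold $\Omega_\gamma$ of class $G^\gamma$, diffeomorphic to the sphere and containing $[-1,0]^d\times\{0\}$, such that the following holds for all $s,a,b$ and all small $\delta$. There are spaces $\mathcal T_n$ of real trigonometric sums on $\mathbb R^D$, with frequencies of norm $o(W)$ and dimension $M\ge n^{\Delta_*-O(\delta)}$, for which, with probability tending to one,
$$\max_{j\le n}|p(x_j)|\ge e^{-o(q)}\|p\|_\infty\qquad\text{for all }p\in\mathcal T_n .$$

To define the target, choose cubes $I_l$ of side $cl^{-2}$, $l\ge1$, whose doubles are disjoint and lie in $[-1,0]^d$. Let $\chi_l$ be a rescaled copy of a fixed smooth cutoff, equal to one on $I_l$ and supported in its double. Let $\chi_0$ be a smooth cutoff on $\mathbb R^{D-d}$ with $\chi_0(0)=1$. Set
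$$f^*(\xi,z)=\sum_{l\ge1}h_l\sin(2^l\xi_1)\chi_l(\xi)\chi_0(2^lz),\qquad h_l=c_0l^{-2}2^{-ls}.$$
The $l$th term has derivatives of order $m$ bounded by $C_mh_l2^{lm}$, and its support has volume at most $C2^{-l(D-d)}$. By interpolation, its norms in $C^s$ and $\mathcal W^{s+(D-d)/2}$ are at most $Cc_0l^{-2}$. Thus $f^*\in\mathcal F$ for small $c_0$.

Put $\tau=n^{-\delta q/2}\Lambda$. For each $n$, one of the two cases below applies. In each we show that $\mathcal E(f_t)\ge n^{-2sw_*-O(\delta)}$ with probability tending to one, which proves the theorem.

### C.1 Strong regularization: $4n\lambda>\tau$

With probability tending to one, $\|\mathbf y\|_n\le C$. Then (3) gives $\|f_t\|^2_{\mathcal H}\le Cn/\tau$.

Choose $l$ with $4\pi e^2T\le2^l<8\pi e^2T$. Consider segments in $I_l\times\{0\}$ that are parallel to the first axis and consist of $2k$ periods of $\sin(2^l\xi_1)$. Their length is at most $k/(e^2T)\le n^{-\delta}$, while $I_l$ has side of order $(\log n)^{-2}$. Disjoint such segments therefore cover at least half of $I_l$.

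By Lemma B.1, on each segment $f_t$ is within $Cn^{1/2-\delta q/4}\le h_l/4$ of a polynomial of degree less than $k$. This polynomial does not change sign on at least $k$ of the periods. On one third of each such period, $f^*$ has the opposite sign and modulus at least $h_l/2$. Hence $|f_t-f^*|\ge h_l/4$ on at least one twelfth of $I_l$, and
$$\mathcal E(f_t)\ge c(\log n)^{-2d-4}T^{-2s}\ge n^{-2sw_*-O(\delta)}.$$

### C.2 Weak regularization: $4n\lambda\le\tau$

*Step 1: many eigenvalues exceed $\tau$.* Fix a real $\zeta\in L_2(\mathbb R^D)$ with compactly supported Fourier transform and $\zeta\ge1$ on $\Omega_\gamma$. For $p\in\mathcal T_n$ with $\|p\|_\infty=1$, apply Lemma B.2 to $g_0=\zeta p$. Since $q\le W$, on the event of Lemma C.1 we have
$$\max_j|g(x_j)|\ge e^{-o(q)}-Ce^{-c_*W}\ge e^{-q},\qquad\|g\|_{\mathcal H}^2\le Cn^{C_*}/\Lambda .$$
So $p\mapsto g$ is injective, and $\langle g,\Sigma g\rangle\ge\tau\|g\|_{\mathcal H}^2$ on its image. By the min–max principle, $\eta_M\ge\tau$.

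Let $\mathcal U=\operatorname{span}(e_1,\dots,e_M)$. By (2), $\eta_j\psi(\eta_j)\ge1/2$ for $j\le M$, so (4) gives $4V(x)\ge\sum_{j\le M}e_j(x)^2/\eta_j$. The functions $e_j/\sqrt{\eta_j}$ form an orthonormal basis of $\mathcal U$ for the inner product $\langle\cdot,\Sigma\,\cdot\rangle$. By Bessel's inequality, every system $(u_i)$ in $\mathcal U$ that is orthonormal for this inner product satisfies
$$\sum_iu_i(x)^2\le4V(x). \tag{8}$$

*Step 2: the variance is large at new points.* Let $n'=\lceil n^{1+\delta}(M+M'+1)/M\rceil$. Draw further independent points $x_{n+1},\dots,x_{n'}$ from $P_X$, and let $\Sigma'$ be the analogue of $\Sigma$ for these points. By exchangeability and (7),
$$\mathbb E\operatorname{tr}\big[\Sigma(\Sigma+\Sigma'+\tau)^{-1}\big]=\frac n{n'}\mathbb E\operatorname{tr}\big[(\Sigma+\Sigma')(\Sigma+\Sigma'+\tau)^{-1}\big]\le\frac{n(M'+1)}{n'}\le n^{-\delta}M .$$
With probability tending to one, the trace on the left is at most $M/6$. Then $(\Sigma+\Sigma'+\tau)^{-1/2}\Sigma(\Sigma+\Sigma'+\tau)^{-1/2}$ has at most $M/2$ eigenvalues above $1/3$. Consequently,
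$$3\langle u,\Sigma u\rangle\le\langle u,(\Sigma+\Sigma'+\tau)u\rangle$$
on a subspace of codimension at most $M/2$. On $\mathcal U$ we also have $\tau\|u\|_{\mathcal H}^2\le\langle u,\Sigma u\rangle$. Thus $\langle u,\Sigma'u\rangle\ge\langle u,\Sigma u\rangle$ on a subspace $\mathcal U'\subset\mathcal U$ of dimension at least $M/2$.

Suppose that $V>1$ at exactly $m$ of the new points. The functions in $\mathcal U'$ that vanish at those points form a space of dimension at least $M/2-m$. Apply (8) to an orthonormal basis of this space, and sum over the other new points. This gives
$$\sum_{j>n}\min\{V(x_j),1\}\ge m+\tfrac14(M/2-m)_+\ge M/8. \tag{9}$$

Let $Z=\int\min\{V,1\}dP_X$, which depends only on $x_1,\dots,x_n$. If $Z<M/(16n')$, Markov's inequality shows that (9) fails with conditional probability at least $1/2$. Since (9) holds with probability tending to one, so does
$$Z\ge\frac M{16n'}\ge n^{\Delta_*-1-O(\delta)}=n^{-2sw_*-O(\delta)}.$$

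*Step 3: from variance to error.* Given the design, $f_t(x)$ is Gaussian with variance $V(x)$. The inequality $|f_t(x)-f^*(x)|<n^{-\delta}\sqrt{V(x)}$ therefore has conditional probability at most $n^{-\delta}$. By Markov's inequality, with probability at least $1-2n^{-\delta}$, the points where it holds contribute at most half of $Z$. On that event $\mathcal E(f_t)\ge n^{-2\delta}Z/2$. ∎

## D Proof of Lemmas in Appendix B

### D.1 Proof of Lemma B.1

Fix an integer $1\le\vartheta\le k$. When $\gamma=\infty$, take $\vartheta=1$ and read $\vartheta^{\gamma-1}$ as 1; only first derivatives are then used. Cover $\Omega$ by finitely many graphs as in Assumption 4.4. Cut their domains into cubes of side
$$h\asymp\min\{k/T,\vartheta^{1-\gamma}\},\qquad\text{with }L_0dh\vartheta^{\gamma-1}\le1/e .$$
Assign each point of $\Omega$ to one piece that contains it.

On a cube with center $\xi^0$, let $F_\vartheta$ be the Taylor polynomial of $F$ at $\xi^0$ of degree $\vartheta-1$. For $1\le m\le\vartheta$ we have $m!\le\vartheta^{m-1}$. On the complex polydisc $\|\xi-\xi^0\|_\infty\le h$, the homogeneous Taylor term of degree $m$ is therefore bounded by
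$$L_0(L_0dh)^m(m!)^{\gamma-1}\le C_1he^{-m}.$$
Hence $\|F_\vartheta-F(\xi^0)\|_\infty\le C_1h$ on the polydisc. The same estimate for the remainder gives $\|F-F_\vartheta\|_\infty\le C_1he^{-\vartheta}$ on the real cube.

For $\|\omega\|\le T$, consider the entire function
$$(\xi,z)\mapsto\exp\big(i\omega^T(\xi,F_\vartheta(\xi)+z)\big).$$
It is bounded by $e^{CTh}\le e^{Ck}$ on the polydisc $\|\xi-\xi^0\|_\infty\le h$, $\|z\|_\infty\le C_1h$. Points of $\Omega$ over the cube correspond to $\|\xi-\xi^0\|_\infty\le h/2$ and $\|z\|_\infty\le C_1he^{-\vartheta}$.

Truncate the power series at degree $C_2k$ in each $\xi_i$ and degree $\lceil C_2k/\vartheta\rceil$ in each $z_i$. By Cauchy's estimates, the error at points of $\Omega$ is at most $e^{-k}$ if $C_2$ is large. Let $\mathcal L$ be the span, piece by piece, of the retained monomials evaluated at $z=F(\xi)-F_\vartheta(\xi)$. Then
$$\dim\mathcal L\le Ch^{-d}k^d(k/\vartheta)^{D-d}\le C(T+k\vartheta^{\gamma-1})^d(k/\vartheta)^{D-d}.$$

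Three choices of $\vartheta$ give the following exponents of $n$, up to $O(\delta)$:

- if $\gamma<\infty$, then $\vartheta=k$ gives $dw+d(\gamma\kappa-w)_+$;
- if also $\gamma\kappa>w$, then $\vartheta=\lceil n^{(w-\kappa)/(\gamma-1)}\rceil$ gives $dw+\frac{D-d}{\gamma-1}(\gamma\kappa-w)$;
- if $\gamma=\infty$, then $\vartheta=1$ gives $dw+(D-d)\kappa$.

The best available choice gives $\Delta(w)=\Delta_*+O(\delta)$.

Let $E_\omega(x)$ be the resulting approximation of $e^{i\omega^Tx}$, and set $\Pi u=\operatorname{Re}\int_{\|\omega\|\le T}E_\omega\hat u(\omega)d\omega$. By Cauchy–Schwarz and (6),
$$\sup_\Omega|u-\Pi u|^2\le\|u\|_{\mathcal H}^2\Big(Ce^{-2k}+\int_{\|\omega\|>T}\mu\Big)\le n^{-\delta q}\Lambda\|u\|_{\mathcal H}^2 .$$
On a segment of length $h'\le k/(e^2T)$, the Taylor polynomial of $e^{i\omega^Tx}$ of degree $k-1$ has error at most $(Th')^k/k!\le e^{-k}$. The same computation then proves the last assertion. ∎

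### D.2 Proof of Lemma B.2

If $c_*W\le r$, take $g=g_0$. The claim follows from (5) and $\Lambda\le e^{-\Psi(r)}$.

Otherwise $r<c_*W$ and $q=W$. Let $\Omega\subset[-R_0,R_0]^D$, $m=\lfloor W/(2D)\rfloor$ and $h=r/(m\sqrt D)$. For $v\in[0,h)$ and $|x|\le R_0$, interpolate the one-variable function $\omega\mapsto e^{i\omega x}$ at the nodes $v+jh$, $0\le j<m$. For $|\omega|\le c_*W$ and small $c_*$, the Hermite–Genocchi formula bounds the error by
$$\frac{(2R_0c_*W)^m}{m!}\le e^{-m}.$$
For the same $\omega$ and small $c_*$, the Lagrange basis polynomials are bounded by
$$\frac{(2c_*W/h)^{m-1}}{j!\,(m-1-j)!}\le\frac{(4c_*W/h)^{m-1}}{(m-1)!}\le(W/r)^m .$$

Multiply these formulas over the $D$ coordinates, average over $v\in[0,h)^D$, and integrate against $\hat g_0(\omega)d\omega$. We obtain a function $g$ whose Fourier transform is supported in $[0,r/\sqrt D]^D$, with
$$|\hat g|\le h^{-D}(W/r)^{Dm}\|\hat g_0\|_{L_1},\qquad\sup_\Omega|g-g_0|\le2^De^{-m}\|\hat g_0\|_{L_1}.$$
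Since $\|\hat g_0\|_{L_1}\le CW^{D/2}\|g_0\|_{L_2}$, the error bound follows when $c_*<1/(4D)$. Since $2Dm\le q$, (5) gives
$$\|g\|_{\mathcal H}^2\le n^Ce^{\Psi(r)}(W/r)^q\|g_0\|_{L_2}^2=n^C\Lambda^{-1}\|g_0\|_{L_2}^2.$$
Replacing $g$ by its real part preserves both bounds, because $\mu$ is even. ∎

## E Proof of Lemma C.1

We build a graph with the property that a holomorphic function which is small on the graph must be small on a much thicker slab. Each ripple of the graph carries smallness across one range of thicknesses, by means of the next lemma.

**Lemma E.1.** Let $\Gamma$ be entire, with $|\Gamma|\le1$ on the strip $|\operatorname{Im}\zeta|\le\ell$. Let $h>0$ and $0<\eta\le1$ satisfy $(2h/\ell)\log_2(4/\eta)\le1$. Suppose that every real point is within $h$ of the center of a real interval of half-length $\eta h$ on which $|\Gamma|\le U'$. Then $\sup_{\mathbb R}|\Gamma|^2\le U'$.

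*Proof.* Put $U=\sup_{\mathbb R}|\Gamma|$ and $\theta=1/\log_2(4/\eta)$. We may assume $U'<U$. By the three lines theorem, $|\Gamma|\le U^{1-\theta}$ on $|\operatorname{Im}\zeta|\le2h$.

Given a real $x$, let $x_0$ be a center within distance $h$. Consider the map $y\mapsto x_0+\frac{\eta h}2(y+1/y)$ on the annulus $1\le|y|\le4/\eta$. It sends the inner circle onto the interval, and the whole annulus into $|\operatorname{Im}\zeta|\le2h$. The point $x$ has a preimage with $|y|\le2/\eta$. The three circles theorem gives
$$|\Gamma(x)|\le(U')^\theta U^{(1-\theta)^2}\le(U')^\theta U^{1-2\theta}.$$
Taking the supremum over $x$ gives $U^2\le U'$. ∎

Call an integer triple $(A,B,Q)$, with $A\ge1$ and $1\le B<Q$, *$\gamma$-admissible* if
$$A+\frac{D-d}d(\theta-B)+\frac Dd\le(\gamma-1)\theta\qquad\text{for }\theta=B\text{ and }\theta=Q. \tag{10}$$
By linearity, (10) then holds for all $\theta\in[B,Q]$. Put $J=(D-d)(Q-B)$ and $E=d(A+Q)+J$.

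Fix a cutoff $\chi$ that equals one on $[-1,1]^d$, is supported in $[-2,2]^d$, and has Gevrey class $\gamma'$, where $1<\gamma'<\min\{\gamma,2\}$.

**Lemma E.2.** Let $1<\gamma<\infty$, and fix a $\gamma$-admissible triple. For all large integers $R$ and all $\rho\in[(\log R)^{-3},1]$, there are a map $F:\mathbb R^d\to\mathbb R^{D-d}$ and a space $\mathcal T$ of real trigonometric sums on $\mathbb R^D$ such that:

1. $\|\partial^\nu(\chi(\cdot/\rho)F)\|_\infty\le e^{-R/4}2^{|\nu|}(|\nu|!)^\gamma$ for all $\nu$;
2. $\dim\mathcal T\ge R^{E-2D}$, and all frequencies have norm at most $R^{A+Q}$;
3. for each $p\in\mathcal T$, we have $|p(\xi,F(\xi))|\ge\exp(-R^Q)\|p\|_\infty$ on some cube in $[-\rho,\rho]^d$ of side $R^{-E/d}$.

*Proof.* Constants in this proof may depend on the triple, but not on $R$.

*The ripples.* For $1\le j\le J$, let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. Let $i'(j)\in\{1,\dots,D-d\}$ be congruent to $j$ modulo $D-d$. Define
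$$\vartheta_j=R^{B+\lfloor(j-1)/(D-d)\rfloor},\qquad\ell_j=R^{-A}(32R)^{-\lfloor(j-1)/d\rfloor},\qquad\omega_j=\frac{16R\vartheta_j}{\ell_j}.$$
With $\mathbf e_i$ the coordinate vectors of $\mathbb R^{D-d}$, set
$$F_0=0,\qquad F_j(\xi)=F_{j-1}(\xi)+e^{-\vartheta_j}\cos(\omega_j\xi_{i(j)})\,\mathbf e_{i'(j)},\qquad F=F_J .$$
The $j$th ripple satisfies
$$|e^{-\vartheta_j}\cos(\omega_j\zeta)|\le e^{-\vartheta_j/2}\le e^{-R/2}\qquad\text{for }|\operatorname{Im}\zeta|\le\ell_j/(32R). \tag{11}$$

*Property 1.* Write $\vartheta_j=R^\theta$. Since $j\le(D-d)(\theta-B+1)$, condition (10) gives $\omega_j\le CR^{-1/d}\vartheta_j^\gamma$. Using $x^m/(m!)^\gamma\le\exp(\gamma x^{1/\gamma})$, we get, for large $R$ and all $m\ge0$,
$$e^{-\vartheta_j}\omega_j^m\le e^{-R/2}(m!)^\gamma .$$
The same elementary inequality, with $\gamma-\gamma'$ in place of $\gamma$, bounds the derivatives of order $m$ of $\chi(\cdot/\rho)$ by $\exp((\log R)^C)(m!)^\gamma$. The Leibniz rule now gives property 1.

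*Property 2.* Put $L=R^{Q-1}$. Let $\mathcal T$ be spanned by the linearly independent functions
$$\prod_{i\le d}\cos(R\nu_i\xi_i)\prod_{i\le D-d}(\sin z_i)^{\nu_i'},\qquad0\le\nu_i\le LR^{A-1},\quad0\le\nu_i'\le LR^{-B},$$
with integer indices. Counting them gives the dimension bound. Each coordinate of a frequency is at most $LR^A=R^{A+Q-1}$ in modulus, which gives the frequency bound.

*Property 3.* Let $p\in\mathcal T$ with $\|p\|_\infty=1$, and define
$$G(\xi,z)=e^{-(D+1)L}\,p(\xi,z)\exp\Big(-LR\sum_i\xi_i^2\Big).$$
Consider the complex domain
$$\mathcal D=\{\|\operatorname{Im}\xi\|_\infty\le R^{-A},\ \|z\|_\infty\le1\}.$$
Bernstein's growth bound for trigonometric polynomials gives $|p|\le e^{DL}$ on $\mathcal D$. The Gaussian factor is at most $e^L$ there. Hence $|G|\le1$ on $\mathcal D$.

Let $Z_0=[-e^{-R^B},e^{-R^B}]^{D-d}$. Obtain the box $Z_j$ from $Z_{j-1}$ by shrinking its half-width in direction $i'(j)$ from $e^{-\vartheta_j}$ to $e^{-R\vartheta_j}$. Then $Z_J=[-e^{-RL},e^{-RL}]^{D-d}$. Put
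$$U_j=\sup\{|G(\xi,F_j(\xi)+z)|:\ \xi\in\mathbb R^d,\ z\in Z_j\}.$$

We first bound $U_0$ from below. By Chebyshev's inequality for polynomials, the supremum on $[-1,1]$ of a polynomial of degree $m$ is at most $(2/\eta)^m$ times its supremum on $[-\eta,\eta]$. Apply this in each variable $\sin z_i$, with $\eta=e^{-R^B}/2$. Each application costs at most $e^{2L}$. By periodicity we may take $\|\xi\|_\infty\le\pi/R$, where the Gaussian factor is at least $e^{-L}$. Therefore $U_0\ge e^{-CL}$.

Next we show that $U_j\ge U_{j-1}^2$. Fix $z\in Z_{j-1}$ and real values for all coordinates of $\xi$ except $\zeta=\xi_{i(j)}$. Let $\Gamma(\zeta)=G(\xi,F_{j-1}(\xi)+z)$. An earlier ripple $j'$ depends on $\zeta$ only if $j'\equiv j\pmod d$, and then $\ell_j\le\ell_{j'}/(32R)$. By (11), the argument of $G$ stays in $\mathcal D$ for $|\operatorname{Im}\zeta|\le\ell_j$. So $|\Gamma|\le1$ on this strip.

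Every real point is within $h=\pi/\omega_j$ of a real root of
$$e^{-\vartheta_j}\cos(\omega_j\zeta)=z_{i'(j)}.$$
If $\zeta$ is real and within $e^{-R\vartheta_j}/\omega_j$ of such a root, then $F_{j-1}(\xi)+z\in F_j(\xi)+Z_j$, and hence $|\Gamma(\zeta)|\le U_j$. With $\eta=e^{-R\vartheta_j}/\pi$ we have
$$\frac{2h}{\ell_j}\log_2\frac4\eta\le\frac{2\pi}{16R\vartheta_j}\cdot2R\vartheta_j<1 .$$
Lemma E.1 gives $\sup_{\mathbb R}|\Gamma|^2\le U_j$, as claimed.

Since $J$ is fixed, it follows that $U_J\ge e^{-CL}$. Now let $\Phi(\xi)=G(\xi,F(\xi))$ and $U=\sup_{\mathbb R^d}|\Phi|$. Cauchy's estimate in $z$ gives
$$U\ge U_J-Ce^{-RL}\ge e^{-C'L}.$$
Put $\ell=\ell_J/(32R)$. By (11), $|\Phi|\le1$ for $\|\operatorname{Im}\xi\|_\infty\le\ell$. If one coordinate has imaginary part at most $\ell/L$ in modulus and the others are real, the three lines theorem gives $|\Phi|\le U^{1-1/L}\le CU$. Cauchy's estimate then gives $\|\nabla\Phi\|\le CUL/\ell$ on $\mathbb R^d$.

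It follows that $|\Phi|\ge U/2$ on a cube of side
$$c\ell/L\ge cR^{-A-Q-(J-1)/d}\ge R^{-E/d}.$$
Outside $[-\rho,\rho]^d$ we have $|\Phi|\le e^{-LR\rho^2}<U/2$, so this cube lies in $[-\rho,\rho]^d$. On it, $|p(\xi,F(\xi))|\ge|\Phi(\xi)|\ge U/2\ge e^{-RL}$. This is property 3. ∎

*Proof of Lemma C.1.*

*The manifold.* Take a large round sphere in $\mathbb R^{d+1}\subset\mathbb R^D$ that is tangent to $\mathbb R^d\times\{0\}$ at the origin. Multiply the height function of its lower cap by $1-\chi(\xi/2)$. The result is of class $G^\gamma$ and is flat over $[-2,2]^d$.

Suppose first that $\gamma<\infty$, and enumerate the $\gamma$-admissible triples by $i=1,2,\dots$. For the $i$th triple and each $l\ge l_i$, apply Lemma E.2 with $R=2^l$ and $\rho=c2^{-i}l^{-2}$. For small $c$, the patches $\chi(\cdot/\rho)F$ can be translated so that their supports are disjoint and lie in $[0,1]^d$.

Choose the $l_i$ so large that the lemma applies and the sum of the factors $e^{-R/4}$ over all patches is small. By property 1, the sum of the patches is a small function of class $G^\gamma$. Replacing the flat piece over $[0,1]^d$ by its graph defines $\Omega_\gamma$.

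For $\gamma=\infty$, enumerate all triples. Each is admissible for some finite index of at least 2. Choose $l_i$ so that the patches of the $i$th triple have total $C^i$ norm at most $c2^{-i}$. Their sum over all $i$ is then $C^\infty$.

Fix $c>0$. A union bound over a grid shows that, with probability tending to one, the graph over every cube in $[-1,1]^d$ of volume at least $n^{-1+c}$ contains a sample point. Since $\Delta_*<1$, this covers all the cubes used below when $\delta$ is small.

*The case $\Delta_*=dw_*$.* Let $\mathcal T_n$ be spanned by $\prod_i\cos(2\pi\nu_i\xi_i)$, with integers $0\le\nu_i\le n^{w_*}$. Its dimension is at least $n^{\Delta_*}$. By periodicity and Bernstein's inequality, each $p\in\mathcal T_n$ has $|p|\ge\|p\|_\infty/2$ on a cube of side $1/W$ in the flat piece $[-1,0]^d$. This cube contains a sample point, and $1/2=e^{-o(q)}$.

*The case $\Delta_*>dw_*$.* Define $\theta_*$ by
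$$dw+(D-d)(\kappa-\theta_*)=\Delta(w).$$
The difference $\kappa-\theta_*$ stays bounded away from zero as $\delta\to0$. For $\gamma=\infty$ we have $\theta_*=0$. For finite $\gamma$,
$$\kappa-\theta_*=\min\Big\{\frac d{D-d},\frac1{\gamma-1}\Big\}(\gamma\kappa-w),$$
which implies
$$0\le w-\kappa\le(\gamma-1)\theta_*,\qquad w-\kappa+\frac{D-d}d(\kappa-\theta_*)\le(\gamma-1)\kappa. \tag{12}$$
Set
$$A=\Big\lfloor\frac{w-\kappa}\delta\Big\rfloor+1,\qquad B=\Big\lceil\frac{\theta_*}\delta\Big\rceil+C_0,\qquad Q=\Big\lfloor\frac\kappa\delta\Big\rfloor-3 .$$
For finite $\gamma$, (12) implies (10) once the integer $C_0$ is large in terms of $\gamma,d,D$. For $\gamma=\infty$, take $C_0=1$. In both cases $1\le B<Q$ for small $\delta$, and $\delta E=\Delta_*+O(\delta)$.

Let $R$ be the power of two in $(n^\delta/2,n^\delta]$. For large $n$, $\Omega_\gamma$ contains the patch for this triple and this $R$. Let $\mathcal T_n$ be the correspondingly translated space from Lemma E.2. Its dimension is at least $n^{\Delta_*-O(\delta)}$, and its frequencies have norm at most $R^{A+Q}\le Wn^{-2\delta}$.

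The cubes in property 3 have volume $R^{-E}\ge n^{-\Delta_*-O(\delta)}$, so the graph over each of them contains a sample point. Finally, $R^Q\le n^{\kappa-3\delta}=o(q)$, and property 3 gives the required inequality. ∎
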